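# Private Prediction without Shrinkage: A Sharp Memory Threshold for Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private predictor holds a labeled sample and labels a stream of $T$ queries so that the whole transcript is private. For halfspaces over $\mathbb R^d$, Yan (2026) reduced the dependence of the sample size on $T$ from $\sqrt T$ to $\log T$. That predictor stores up to $d+1$ past queries and forces its later halfspaces to pass through them.

We determine how much of this dependence on past queries can be removed. Storing $d$ queries is enough. A predictor whose past queries control fewer than $d$ degrees of freedom of its hypothesis needs $\Omega(T^{1/3})$ examples, even against an oblivious adversary. This covers $d-1$ stored queries, or $d-1$ real registers read through polynomial tests, together with any finite number of bits. The exponent is exact: for every fixed $d$, we give a predictor that stores no query and answers $T$ adaptive queries from $\tilde O(T^{1/3})$ examples. Thus the first $d-1$ degrees of freedom leave the exponent unchanged, and the last one reduces the sample size exponentially.

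## 1 Introduction

A PAC learner is given $N$ independent examples, drawn from an unknown distribution $\mathcal D$ and labeled by an unknown concept, and must return a hypothesis of small error. If the examples are sensitive, one asks that the learner be differentially private [KLNRS08]. This can make learning impossible. Thresholds on the real line have no private learner [ALMM19], and hence neither do halfspaces over $\mathbb R^d$.

Private prediction, due to Dwork and Feldman [DF18], avoids this barrier by keeping the hypothesis secret and releasing only the labels of queried points. Treating $T$ queries independently costs $O(d\sqrt T)$ examples for halfspaces [DF18, BTT18]. Yan [Yan26] showed that $\tilde O(d^{5.5}\log T)$ examples suffice, even for adaptive queries. The method, called *shrinkage*, stores each query on which an ensemble of halfspaces is divided. Afterwards it uses only halfspaces whose boundaries contain all stored queries.

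This gain has a price. Since $d$ points in general position determine a boundary, the users who submit queries can end up choosing the classifier. One might hope to keep the logarithmic sample size while giving the stream less control, for example by storing a constant number of queries or a few running statistics.

Some state is known to be necessary for related tasks. Dwork, Naor and Vadhan [DNV12] showed that stateless mechanisms answer only about $N^2$ counting queries. Cohen et al. [CDK+26] extended their technique to mechanisms whose later answers are nearly independent of earlier queries. For threshold counting queries and unrestricted memory, Cohen et al. [CLNSS24] proved an $\Omega(\log T)$ lower bound. These results do not say how much of the past must be kept. We therefore ask:

> How many degrees of freedom of its hypothesis must a private predictor hand over to the query stream?

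### 1.1 Memory models

A predictor always has free access to its sample and to unlimited secret randomness. We restrict only the influence of past queries. There are several natural ways to do so.

- **Stored queries.** The hypothesis depends on the past through $r$ of the queries and finitely many bits.
- **Real registers.** The hypothesis depends on the past through $r$ real numbers and finitely many bits. The registers are updated arbitrarily and are read through polynomial inequalities. Some limit on reading is needed, since one real number can encode the whole history.
- **Limited steering.** Memory is unrestricted, but once the sample and the randomness are fixed, the hypotheses that queries can produce form a class of VC dimension at most $r$.

We treat all three at once. The *growth* $\Pi(m)$ of a predictor is the largest number of labelings of an $m$-point set that can be induced by feeding it queries from that set (Definition 2). Each model above has $\Pi(m)=O(m^r)$.

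### 1.2 Our Result

We prove two results for halfspaces over $\mathbb R^d$. In this overview, $\varepsilon$ is fixed, $\delta=1/T$, and the accuracy parameters $\alpha,\beta\le 1/(20d)$ are fixed.

1. **Lower bound (Theorem 1).** Every predictor with $\Pi(m)=o(m^d)$ needs $\Omega_d(T^{1/3})$ examples against an oblivious adversary. If $\Pi(m)=O(m^{d/2})$, it needs $\Omega(d^{2/3}T^{1/3})$ examples, already for $\alpha=\beta=1/40$.
2. **Matching upper bound (Theorem 2).** A predictor that remembers only $\tilde O(T^{1/3})$ bits about the stream answers $T$ adaptive queries from $\tilde O_d(T^{1/3})$ examples.

A small adjustment of Yan's predictor stores only $d$ queries, and so has $\Pi(m)=O(m^d)$ (Appendix A.3). The condition $o(m^d)$ therefore cannot be relaxed to $O(m^d)$. Table 1 summarizes the bounds.

| Dependence on past queries | Labeled sample size | Reference |
|---|---|---|
| None | $\tilde O(d\sqrt T)$ | [DF18, BTT18] |
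| $d+1$ stored queries | $\tilde O(d^{5.5})\,\mathrm{polylog}\,T$ | [Yan26] |
| $d$ stored queries | $\tilde O(d^{5.5})\,\mathrm{polylog}\,T$ | Appendix A.3 |
| Any, with growth $o(m^d)$ | $\Omega_d(T^{1/3})$ | Theorem 1 |
| $\tilde O(T^{1/3})$ bits | $\tilde O_d(T^{1/3})$ | Theorem 2 |

*Table 1: Private prediction of halfspaces. The dependence on $\alpha,\beta,\varepsilon$ is suppressed.*

### 1.3 The main ideas

1. **Ideas from previous works.**

   (a) *Order invariance.* As in [ALMM19, CLNSS24], Ramsey's theorem lets us assume that the predictor sees only the relative order of points.

   (b) *Tracing along a line.* Suppose the mean answer climbs from $-1$ to $+1$ through jumps at $N$ sample points. Then some jump has size at least $1/N$. Detecting it takes about $N^2$ queries, so testing all candidates takes about $N^3$. This is the principle of the Boneh–Shaw code [BS98].

   (c) *Retirement.* Our predictor stops using parts of the data that have been probed too often, as in Kaplan, Mansour and Stemmer [KMS21]. It draws its voters by the exponential mechanism [MT07] from candidates that depend on the sample, as in [BNS15].

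2. **Tracing a predictor with infinite memory.** Such a predictor can place jumps at remembered locations instead of sample points. It can also imitate a jump at a point that is not in the sample.

   To prevent imitation, we probe each candidate at a distance that decreases with time, so no past query separates the two probe positions. To handle relocated jumps, we show that growth $o(m^{r+1})$ allows at most $r$ of them at a time. This is a probabilistic version of the link between VC density and dp-rank in model theory [GH14]. Halfspaces contain $d$ independent thresholds, so for $r<d$ part of the climb must occur at sample points.

3. **Voters that move only locally.** Our voters are random vertices of the dual hyperplane arrangement. When an example is deleted, the few voters on its hyperplane slide to nearby vertices, and only queries passing close to them notice. A voter retires with a probability that decays smoothly with its distance from the query. By the zone theorem, each query is close to few voters. Each of $K$ voters can absorb about $K^2$ close queries, so the ensemble lasts about $K^3$ rounds.

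### 1.4 Discussion and Open Questions

1. **Dependence on $d$.** The constant in Theorem 2 is at least exponential in $d$. Can it be made polynomial? Also, Theorem 1 reaches $r=d-1$ only for $\alpha,\beta\le1/(20d)$. Is the threshold still exactly $d$ at constant accuracy?
2. **Other classes.** Does every VC class have a predictor of bounded growth that uses $\tilde O(T^{1/3})$ examples?
3. **Fewer bits.** What is the optimal sample size with only $\mathrm{polylog}\,T$ bits of writable memory?

## 2 Prediction Model

We use the model of [NNSY23, Yan26], with the randomness made explicit.

> **Private Prediction.** A predictor $\mathcal A$ receives $S\in(X\times\{\pm1\})^N$ and draws a secret seed $\omega$. For every history $\mathbf x=(x_1,\dots,x_{j-1})$ with $j\le T$, it has a hypothesis $h_j=h^{S,\omega}_{\mathbf x}:X\to\{\pm1\}$. In round $j$ it receives $x_j$ and outputs $\mathsf{Label}_j=h_j(x_j)$.

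An *oblivious* adversary fixes the queries in advance. An *adaptive* adversary may choose $x_j$ from the earlier labels. We write $\mathrm{err}_{\mathcal D}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]$, where $c$ is the target concept.

**Definition 1.** $\mathcal A$ is an $(\varepsilon,\delta,\alpha,\beta)$-*private predictor* against a family of adversaries if the following hold for each of them.

1. **Privacy.** The transcript is $(\varepsilon,\delta)$-differentially private with respect to $S$.
2. **Accuracy.** Let $S$ be drawn i.i.d. from any $\mathcal D$ and labeled by any $c$ in the class. With probability at least $1-\beta$, $\mathrm{err}_{\mathcal D}(h_j)\le\alpha$ for all $j\le T$.

**Definition 2 (Growth).**
$$\Pi_{\mathcal A}(m)=\max_{S,\ \omega,\ U\subseteq X,\ |U|\le m}\ \Big|\big\{h^{S,\omega}_{\mathbf x}|_U:\ \mathbf x\in U^j,\ 0\le j<T\big\}\Big|.$$
Asymptotic statements about $\Pi_{\mathcal A}$ refer to $m\to\infty$ with $\mathcal A$, and in particular $N$ and $T$, fixed.

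**Observation 1.** Each model of Section 1.1 has $\Pi_{\mathcal A}(m)=O(m^r)$.

*Proof.* With $r$ stored queries and $b$ bits there are at most $T2^b(m+1)^r$ hypotheses.

In the register model, $h_j(x)$ is determined by the signs of at most $s$ polynomials of degree at most $s$ in the registers, for some fixed $s$. The polynomials may depend arbitrarily on $S,\omega,j,x$ and the bits. Fact 2 below, applied to $sm$ polynomials, gives the bound.

For limited steering, use Sauer's lemma. ∎

## 3 Preliminaries

### 3.1 Learning Theory

A halfspace over $\mathbb R^d$ labels $x$ positive if and only if $\langle a,x\rangle\ge a_0$, for some $a\in\mathbb R^d$ and $a_0\in\mathbb R$.

**Fact 1 ([Tal94]).** For a family of sets of VC dimension $v$, a sample of $O((v+\ln(1/\beta))/\tau^2)$ i.i.d. points estimates all their probabilities within $\tau$, with probability at least $1-\beta$.

**Fact 2 ([PR93]).** Any $n$ polynomials of degree at most $s$ in $r$ real variables take $O_{r,s}(n^r)$ sign patterns in $\{-,0,+\}^n$.

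### 3.2 Differential Privacy

Distributions $P,Q$ are $(\varepsilon,\delta)$-*close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is $(\varepsilon,\delta)$-*differentially private* if its outputs on samples differing in one entry are $(\varepsilon,\delta)$-close [DMNS06]. A sufficient condition for closeness is that $|\ln(P/Q)|\le\varepsilon$ with probability at least $1-\delta$ under each of $P$ and $Q$. Throughout, $0<\varepsilon\le1$.

**Fact 3.** Let $W,W'\in[-n,n]$ be the outputs of an $(\varepsilon,\delta)$-differentially private mechanism on samples differing in $\kappa$ entries. Then
$$\mathbb EW\le\mathbb EW'+\kappa e^\kappa\big(\varepsilon\,\mathbb E|W'|+2\delta n\big).$$

*Proof.* By group privacy, the outputs are $(\kappa\varepsilon,\kappa e^\kappa\delta)$-close. Integrating the tails of the positive and negative parts gives
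$$\mathbb EW-\mathbb EW'\le(e^{\kappa\varepsilon}-1)\mathbb E|W'|+2n\kappa e^\kappa\delta.$$
Finally, $e^{\kappa\varepsilon}-1\le\kappa\varepsilon e^\kappa$. ∎

### 3.3 A Generic Reduction

Let $X_d$ consist of the origin and the points $ue_i$, where $u$ is a positive rational and $e_1,\dots,e_d$ is the standard basis. A labeling is *monotone* if the origin is negative and the labels are nondecreasing along each axis. Every monotone labeling of a finite subset of $X_d$ is realized by a halfspace $\sum_i x_i/\theta_i\ge1$.

An *order map* on a finite subset of $X_d$ fixes the origin and moves the points of each axis along that axis, strictly preserving their order. A predictor on $X_d$ is *order invariant* if the joint law of any finitely many values $h^{S,\omega}_{\mathbf x}(x)$ is unchanged when one order map is applied to all points in their arguments.

**Claim 1.** Let $\mathcal A$ be an $(\varepsilon,\delta,\alpha,\beta)$-private predictor for halfspaces against oblivious adversaries. Then there is an order-invariant predictor $\mathcal A'$ on $X_d$ with the same $N,T$ and with $\Pi_{\mathcal A'}\le\Pi_{\mathcal A}$. On every fixed query sequence, $\mathcal A'$ is $(\varepsilon,\delta)$-differentially private, and is $(\alpha,\beta)$-accurate for finitely supported distributions with monotone labels.

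The proof is in Appendix A.1.

## 4 Lower Bound with Oblivious Adversary

Fix an integer $0\le r<d$ and put $\gamma=1-r/d$. In this section, $\mathcal A$ is an order-invariant predictor as in Claim 1, with $\Pi_{\mathcal A}(m)=o(m^{r+1})$ and $0<\alpha,\beta\le\gamma/20$. We show that accuracy forces large jumps at the points of the distribution, while privacy forces these jumps to be small.

### 4.1 Query Generator for Oblivious Adversary

Set
$$p=\frac{20\alpha}{\gamma},\qquad s=\frac{Np}{\gamma d},\qquad k=\lceil10s\rceil,\qquad Z=\{le_i:\ i\in[d],\ l\in[2k]\}.$$
The distribution $\mathcal D$ gives mass $q=p/|Z|$ to each point of $Z$ and the remaining mass to the origin. Note that $Nq\le\gamma/20$. The target $c$ is positive exactly when the coordinates sum to at least $k+\frac12$.

For $z=le_i$ we write $z+\xi$ for $(l+\xi)e_i$. Let $\xi_j=3^{-j}$.

> **Algorithm 1: Query generator.** For $j=1,\dots,T$, choose $z_j\in Z$ and $\sigma_j\in\{\pm1\}$ uniformly and independently, and set $x_j=z_j+\sigma_j\xi_j$.

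The queries are independent of $S$ and $\omega$. Define the *jump* at $z$ in round $j$ by
$$J_j(z)=\mathbb E\big[h_j(z+\xi_j)-h_j(z-\xi_j)\big],$$
where the expectation is over $S$, $\omega$ and the earlier queries.

### 4.2 Analysis

The first claim is the only place where the growth assumption is used.

**Claim 2 (Few jumps away from the sample).** Fix $S$ and a history $\mathbf x$, and let $h=h^{S,\omega}_{\mathbf x}$. Let $[a_l,b_l]$ be finitely many disjoint intervals on the positive axes, with endpoints $a_l<b_l$ in $X_d$. Suppose that they contain no point of $S$ and that no endpoint belongs to $\mathbf x$. Then
$$\sum_l\big|\mathbb E_\omega[h(b_l)-h(a_l)]\big|\le2r.$$

*Proof.* Enlarge each interval slightly to an open interval $I_l$. Do this so that the $I_l$ are disjoint, contain no point of $S$, and gain no point of $\mathbf x$. Inside $I_l$ choose points
$$\dots<a_{l,2}<a_{l,1}=a_l\qquad\text{and}\qquad b_l=b_{l,1}<b_{l,2}<\cdots.$$
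By order invariance, the sequences $(h(a_{l,t}))_t$ and $(h(b_{l,t}))_t$ are stationary. By Birkhoff's ergodic theorem, their running averages converge almost surely to random variables $A_l,B_l\in[-1,1]$, with $\mathbb EA_l=\mathbb Eh(a_l)$ and $\mathbb EB_l=\mathbb Eh(b_l)$. It suffices to show that, almost surely, $A_l\neq B_l$ for at most $r$ indices.

Suppose not. After renumbering, there are $\zeta,\pi>0$ and an integer $w$ such that the following event has probability at least $\pi$:

$(*)$ For every $l\le r+1$, we have $|A_l-B_l|\ge7\zeta$, and all running averages of length at least $w$ are within $\zeta$ of their limits.

Let $m\ge w$. Say that $f\in\{\pm1\}^{3m}$ *breaks at* an integer $j\in(m,2m]$ if there are numbers $A,B$ with $|A-B|\ge7\zeta$ such that, for all $t\ge w$ for which the window fits:

- the mean of $f$ on $(j-t,j]$ is within $\zeta$ of $A$;
- the mean of $f$ on $(j,j+t]$ is within $\zeta$ of $B$.

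*A string breaks at no more than $w$ places.* Suppose it breaks at $j$ and at $j'\ge j+w$, with numbers $A,B$ and $A',B'$ respectively. Let $M_1,M_2,M$ be its means on $(j,j']$, $(j',3m]$ and $(j,3m]$. Both $M_1$ and $M$ are within $\zeta$ of $B$. The second window is longer than the first, so $|M_2-M_1|\le2|M-M_1|\le4\zeta$. But $M_1$ is within $\zeta$ of $A'$ and $M_2$ is within $\zeta$ of $B'$. Hence $|A'-B'|\le6\zeta$, a contradiction.

*Moving the history.* Fix $3m$ probe points in each of $I_1,\dots,I_{r+1}$, and $T$ spare points between every two consecutive probes. Let $U$ consist of the probes, the spare points and the points of $\mathbf x$. Then $|U|=O(m)$.

For an integer vector $\mathbf j\in(m,2m]^{r+1}$, form a history $\mathbf x^{\mathbf j}$ as follows. For each $l\le r+1$, move the points of $\mathbf x$ in $I_l$, preserving their order, to spare points between probes $j_l$ and $j_l+1$.

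There is an order map that fixes $S$, takes $\mathbf x^{\mathbf j}$ to $\mathbf x$, and takes the probes of each $I_l$ to
$$a_{l,j_l},\dots,a_{l,1},\ b_{l,1},\dots,b_{l,3m-j_l}.$$
So, by $(*)$ and order invariance, with probability at least $\pi$ the values of $h^{S,\omega}_{\mathbf x^{\mathbf j}}$ on the probes of $I_l$ break at $j_l$ for every $l\le r+1$.

For some seed $\omega$, this happens for at least $\pi m^{r+1}$ vectors $\mathbf j$. One labeling of $U$ accounts for at most $w^{r+1}$ of them. Thus $\Pi_{\mathcal A}(|U|)\ge\pi(m/w)^{r+1}$ for all $m\ge w$, contradicting the growth assumption. ∎

**Claim 3 (Accuracy forces jumps).** There are weights $\lambda(z)\in[0,1]$ such that $\sum_{z\in Z}\lambda(z)J_j(z)\ge\gamma d$ for every $j$.

*Proof.* With probability at least $1-\beta$, the hypothesis $h_j$ errs on at most an $\alpha/p=\gamma/20$ fraction of $Z$. The expected fraction of errors is therefore at most $\gamma/10$. So the average of $c(z)\mathbb Eh_j(z)$ over $Z$ is at least $1-\gamma/5$.

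If $z$ does not occur in $S$, then $[z-\xi_j,z]$ contains no sample point and no earlier query. In that case order invariance gives $h_j(z-\xi_j)$ and $h_j(z)$ the same conditional mean. Since $z$ occurs in $S$ with probability at most $Nq$, their unconditional means differ by at most $2Nq\le\gamma/10$.

Write $g_i(u)=\mathbb Eh_j(ue_i)$. Since $|Z|=2kd$, these two bounds give
$$\frac1k\sum_{i=1}^d\sum_{t=1}^k\big(g_i(t+k-\xi_j)-g_i(t-\xi_j)\big)\ \ge\ 2d(1-0.3\gamma).$$
Each summand telescopes as $\sum_{l=t}^{t+k-1}\big(J_j(le_i)+O_{i,l}\big)$, where
$$O_{i,l}=g_i(l+1-\xi_j)-g_i(l+\xi_j).$$
The intervals $[l+\xi_j,\,l+1-\xi_j]$ on all the axes satisfy the conditions of Claim 2, for every possible $S$ and history. Hence $\sum_{i,l}|O_{i,l}|\le2r$.

Let $\lambda(le_i)=\frac1k|\{t\in[k]:t\le l<t+k\}|$. Then
$$\sum_z\lambda(z)J_j(z)\ge2d-0.6\gamma d-2r=1.4\gamma d.\qquad∎$$

**Claim 4 (Privacy limits jumps).** For every $z\in Z$,
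$$\frac1T\sum_{j=1}^TJ_j(z)\le8Nq\Big(\varepsilon\sqrt{|Z|/T}+2\delta\Big).$$

*Proof.* Let $W=\sum_{j:z_j=z}\sigma_j\mathsf{Label}_j$. Since $(z_j,\sigma_j)$ is independent of $h_j$,
$$\mathbb EW=\frac1{2|Z|}\sum_jJ_j(z).$$
Condition on $S$ and $z_1,\dots,z_T$. Let $n$ be the number of terms in $W$, and let $\kappa$ be the number of copies of $z$ in $S$. Replace these copies by the negatively labeled origin to obtain $S'$, and let $W'$ be the same statistic for a run on $S'$.

Suppose $z_j=z$. The interval $[z-\xi_j,z+\xi_j]$ contains no point of $S'$ and no earlier query. By order invariance, given the earlier signs, the joint law of the first $j$ labels does not depend on $\sigma_j$. So the terms of $W'$ have mean zero and are uncorrelated. This gives $\mathbb EW'=0$ and $\mathbb E|W'|\le\sqrt n$.

Apply Fact 3 for each fixed choice of signs, and average over the signs:
$$\mathbb E[W\mid S,z_1,\dots,z_T]\le\kappa e^\kappa(\varepsilon\sqrt n+2\delta n).$$
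The variables $\kappa$ and $n$ are independent, and $\mathbb En=T/|Z|$. Also,
$$\mathbb E[\kappa e^\kappa]=Nq\,e\,(1+q(e-1))^{N-1}\le4Nq.$$
Hence $\mathbb EW\le4Nq\big(\varepsilon\sqrt{T/|Z|}+2\delta T/|Z|\big)$. Multiply by $2|Z|/T$. ∎

**Theorem 1.** Let $0\le r<d\le T$ be integers, let $\gamma=1-r/d$, and let $0<\alpha,\beta\le\gamma/20$. Let $\mathcal A$ be an $(\varepsilon,\delta,\alpha,\beta)$-private predictor for halfspaces over $\mathbb R^d$ against oblivious adversaries. If $\Pi_{\mathcal A}(m)=o(m^{r+1})$, then
$$N\ \ge\ \frac{\gamma^2d}{640\,\alpha}\cdot\min\left\{\Big(\frac{T}{d\varepsilon^2}\Big)^{1/3},\ \frac1\delta\right\}.$$

*Proof.* By Claim 1 we may assume that $\mathcal A$ is order invariant. Claims 3 and 4 give $\gamma d\le8Np\big(\varepsilon\sqrt{|Z|/T}+2\delta\big)$, that is,
$$1\le8s\varepsilon\sqrt{2kd/T}+16s\delta.$$
If the second term is at least $1/2$, then $s\ge1/(32\delta)$.

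Otherwise put $Y=T/(d\varepsilon^2)\ge1$. Then $s^2(10s+1)\ge s^2k\ge Y/512$. So $20s^3\ge Y/512$ or $2s^2\ge Y/512$, and in both cases $s\ge Y^{1/3}/32$.

The theorem follows because $N=s\gamma^2d/(20\alpha)$. ∎

## 5 A Matching Predictor with Adaptive Adversary

We now show that the exponent $1/3$ is attained with bounded growth. In this section, constants in $O(\cdot)$ depend only on $d$.

### 5.1 Additional Preliminaries

Let $D=d+1$ and $\hat x=(x,1)\in\mathbb R^D$. A point $v\in\mathbb R^D$ defines the halfspace $f_v$, which is positive at $x$ if and only if $\langle v,\hat x\rangle\ge0$. A query $x$ defines the hyperplane $G_x=\{v:\langle v,\hat x\rangle=0\}$.

**The arrangement.** Each example $(x,y)$ of $S$ contributes a hyperplane $\{v:y\langle v,\hat x\rangle=\tau\}$. For each coordinate $a\in[D]$, we add $N$ dummy hyperplanes $\{v:v_a=\tau\}$. Every hyperplane has its own independent offset $\tau$, uniform in $[1,2]$.

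Almost surely, hyperplanes with a common point have linearly independent normals, and we assume this from now on. A *vertex* is a nonempty intersection of $D$ hyperplanes, and a *line* is a nonempty intersection of $D-1$ hyperplanes. Each vertex lies on exactly $D$ hyperplanes and $D$ lines. Because of the dummies, each line carries at least $N$ vertices. A *face* is the set of all points with a given vector of signs with respect to the hyperplanes. A *cell* is a full-dimensional face.

**Loss and distance.** Let $\mathrm{loss}(v)$ be the number of examples with $y\langle v,\hat x\rangle<\tau$. It bounds the number of mistakes of $f_v$ on $S$.

Let $\rho(v,v')$ be the number of hyperplanes on which $v$ and $v'$ have different signs in $\{-,0,+\}$. For a hyperplane $G$, let $\rho(v,G)=\min_{g\in G}\rho(v,g)$. We use three immediate properties.

- The function $\rho$ satisfies the triangle inequality, and $|\mathrm{loss}(v)-\mathrm{loss}(v')|\le\rho(v,v')$.
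- If $g'$ lies on the segment $[v,g]$, then $\rho(v,g')\le\rho(v,g)$.
- Two vertices that are $t\ge1$ steps apart on a line are at distance $t+1$.

**Fact 4 (Zone theorem [ESS93]).** In any arrangement of $n\ge1$ hyperplanes in $\mathbb R^D$, the open cells that meet a given hyperplane $G$ have $O(n^{D-1})$ boundary faces in total, counting all dimensions.

The same bound holds for the cells whose closures meet $G$. To see this, apply Fact 4 to two nearby parallel copies of $G$, one on each side.

### 5.2 Predictor for Halfspaces Class

The predictor has an integer parameter $L$. Set
$$\Lambda=\frac{C_0}{\alpha}\ln\frac2\alpha,\quad \eta=\frac\Lambda N,\quad K=\Big\lceil\frac{L^4T^{1/3}}{\varepsilon}\Big\rceil,\quad R=\Big\lceil\frac{L^6}{\varepsilon^2}\Big\rceil,\quad p_0=\frac{1}{2T^{2/3}}.$$
We require
$$N\ge C_1\Lambda^DKR\qquad\text{and}\qquad L\ge C_2\ln\frac{2NT}{\beta\delta},\tag{1}$$
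where $C_0,C_1,C_2$ are sufficiently large constants depending only on $d$. In particular, $\Lambda\ge2$ and $\eta\le1/(KR)$.

> **Algorithm 2: Retiring voters.**
>
> 1. Build the arrangement. Let $\mu$ be the distribution on its vertices with $\mu(v)\propto e^{-\eta\,\mathrm{loss}(v)}$.
> 2. Draw voters $v_1,\dots,v_K$ independently from $\mu$. All are initially active.
> 3. For $j=1,\dots,T$:
>
>    (a) Draw $\theta_j\sim\mathrm{Lap}(K/(4L))$. Let $h_j(x)=+1$ if and only if $\theta_j+\sum_{k\text{ active}}f_{v_k}(x)\ge0$.
>
>    (b) Receive $x_j$ and output $h_j(x_j)$.
>
>    (c) Retire each active voter $k$ independently with probability $\mathrm{ret}(v_k,x_j)$, where
>    $$\mathrm{ret}(v,x)=p_0\exp\big(-L\min\{\rho(v,G_x)/R,\,1\}\big).$$

The voters are determined by the sample and the seed. Past queries affect only the set of active voters, which takes $K$ bits. In particular, $\Pi(m)\le T2^K$ for all $m$.

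### 5.3 Analysis

The next two claims hold for every sample. They also hold when one example is deleted and all parameters are kept. The first uses a counting argument in the style of Chazelle and Welzl [CW89]. The second uses the sampling method of Clarkson and Shor [CS89].

**Claim 5.** Let $\ell^*$ be the least loss of a vertex. Then $\mu(v)=O\big(\eta^De^{-\eta(\mathrm{loss}(v)-\ell^*)}\big)$ for every vertex $v$.

*Proof.* Let $t=\lceil1/\eta\rceil<N$. Start at a vertex of loss $\ell^*$, lying on hyperplanes $H_1,\dots,H_D$. For $a=1,\dots,D$, leave $H_a$ along the line formed by the other current hyperplanes, and stop at another vertex within $t$ steps. This replaces $H_a$ by a hyperplane $H'_a$, and there are at least $t$ choices.

The sequence $(H_1',\dots,H_D')$ determines the walk, and the endpoint determines this sequence up to order. So there are at least $t^D/D!$ endpoints. Each has loss at most $\ell^*+D(t+1)\le\ell^*+3D/\eta$. The normalizing constant of $\mu$ is therefore at least $\eta^{-D}e^{-\eta\ell^*-3D}/D!$. ∎

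**Claim 6.** For every hyperplane $G$, we have $\mu\{v:\rho(v,G)<R\}\le1/K$.

*Proof.* Keep each hyperplane independently with probability $1/R$. Let $v$ be a vertex with $\rho(v,g)<R$ for some $g\in G$. With probability at least $R^{-D}(1-1/R)^{R-1}\ge R^{-D}/e$, all hyperplanes through $v$ are kept and all that strictly separate $v$ from $g$ are dropped. Then $v$ is a vertex of the sampled arrangement and lies in a common closed cell with $g$.

The number $n$ of kept hyperplanes is binomial with mean $O(N/R)$, and $N\ge R$. So $\mathbb En^{D-1}=O((N/R)^{D-1})$. By Fact 4, the number of vertices with $\rho(v,G)<R$ is
$$O\big(R^D(N/R)^{D-1}\big)=O(RN^{D-1}).$$
By Claim 5 their total mass is $O(\Lambda^DR/N)$, which is at most $1/K$ by (1). ∎

**The sliding coupling.** Let $S^+$ be any sample, and let $S$ result from deleting one example, whose hyperplane is $H$. Fix the offsets. A superscript $+$ refers to the arrangement of $S^+$, so $\rho\le\rho^+\le\rho+1$. Put $w=\lceil L^2/\varepsilon\rceil<R$.

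Draw $u\sim\mu^+$ and produce a vertex $v$ of the smaller arrangement as follows.

- If $u\notin H$, set $v=u$.
- If $u\in H$, its other $D-1$ hyperplanes form a line. Choose $v$ uniformly among the $w$ other vertices of this line that are fewest steps from $u$, breaking ties in a fixed way.

In both cases $\rho^+(u,v)\le w+1$ and $\rho(u,v)\le w$. Let $\nu$ be the law of $v$. Call $v$ *near* if $\rho(v,H)<R$. If $u\ne v$, then $v$ is near.

**Claim 7.** For every vertex $v$ of the smaller arrangement,
$$\Big|\ln\frac{\nu(v)}{\mu(v)}\Big|\le\eta+\frac{3D}{w}\Big(\mathbf 1[v\text{ is near}]+\frac1K\Big).$$
In particular, $\nu\le2\mu$.

*Proof.* We have $\nu(v)=\mu(v)\phi(v)/\mathbb E_\mu\phi$, where
$$\phi(v)=e^{-\eta(\mathrm{loss}^+(v)-\mathrm{loss}(v))}+\frac1w\sum_ue^{-\eta(\mathrm{loss}^+(u)-\mathrm{loss}(v))}$$
and the sum is over the vertices $u\in H$ that can slide to $v$. There is at most one such $u$ on each line through $v$, and there is none unless $v$ is near. Each term of the sum is at most $e^{\eta w}\le3$. Hence
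$$e^{-\eta}\le\phi(v)\le1+\frac{3D}w\mathbf 1[v\text{ is near}].$$
By Claim 6, $e^{-\eta}\le\mathbb E_\mu\phi\le1+3D/(wK)$. Take logarithms. ∎

**Claim 8.** Let $(u,v)$ be a possible outcome of the coupling and let $x$ be any query. Put $p^+=\mathrm{ret}^+(u,x)$, $p=\mathrm{ret}(v,x)$ and $\kappa=2\varepsilon/L^3$.

1. If $v$ is not near, then $u=v$ and $p^+=p$.
2. In all cases, $|\ln(p^+/p)|\le\kappa$.
3. If $f_u(x)\ne f_v(x)$, then $p,p^+\ge p_0/2$.

*Proof.* For the first item, we already know that $u=v$. If $\rho(v,G_x)\ge R$, both probabilities equal $p_0e^{-L}$. Otherwise let $g\in G_x$ attain $\rho(v,G_x)$. The segment $[v,g]$ cannot meet $H$, because $v$ would then be near. So $\rho^+(v,g)=\rho(v,g)$, and the two distances to $G_x$ agree.

For the second item, $|\rho^+(u,G_x)-\rho(v,G_x)|\le w+2$, and $L(w+2)/R\le\kappa$.

For the third item, $G_x$ meets the segment $[u,v]$, so both distances are at most $w+1$. Thus $p,p^+\ge p_0e^{-\kappa}\ge p_0/2$. ∎

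**Claim 9 (Privacy Guarantee).** Algorithm 2 is $(\varepsilon,\delta)$-differentially private against adaptive adversaries.

*Proof.* It suffices to show that the transcripts on $S^+$ and $S$ are $(\varepsilon/2,\delta/3)$-close. Indeed, two samples differing in one entry have a common deletion, and $1+e^{1/2}<3$. We may fix the offsets and a deterministic adversary.

A *record* consists of $K$ pairs $(u_k,v_k)$, all labels, and all retirement decisions. We define two distributions on records.

- Under $P$, the pairs are drawn independently from the coupling. The algorithm runs on $S^+$ with voters $u_k$.
- Under $Q$, each $v_k$ is drawn independently from $\mu$, and $u_k$ is drawn from its conditional law given $v_k$ in the coupling. The algorithm runs on $S$ with voters $v_k$.

Their marginals on labels are the two transcript distributions. They have the same finite support, and
$$\ln(P/Q)=X_1+X_2+X_3,$$
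where the three terms come from the pairs, the retirement decisions and the labels, respectively. Draw a record from either $P$ or $Q$. The following argument applies to both.

*Pairs.* By Claims 6 and 7, the number of near voters is binomial with mean at most $2$. It exceeds $L$ with probability at most $2^L/L!\le e^{-L}$. Fix pairs with at most $L$ near voters. Claim 7 gives
$$|X_1|\le K\eta+3D(L+1)/w=O(\varepsilon/L).$$

*Retirements.* The *exposure* of a voter is the sum of its retirement probabilities, in the run being sampled, over the rounds it survives. Since $(1-p)e^p\le1$, the process $\mathbf 1[\text{active}]\cdot e^{\text{exposure}}$ is a nonnegative supermartingale starting at $1$. So the exposure ever exceeds $L$ with probability at most $e^{-L}$. Let $E$ be the event that every near voter has exposure at most $L$. It fails with probability at most $Le^{-L}$.

By Claim 8, voters that are not near contribute nothing to $X_2$. A near voter contributes at most $\kappa$ in absolute value when it retires. Since $p,p^+\le1/2$, in a round that it survives it contributes at most
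$$\Big|\ln\frac{1-p^+}{1-p}\Big|\le2|p^+-p|\le4\kappa\min\{p,p^+\}.$$
On $E$, therefore, $|X_2|\le L\kappa(1+4L)=O(\varepsilon/L)$.

*Labels.* Call round $j$ *sensitive* if some active voter has $f_{u_k}(x_j)\ne f_{v_k}(x_j)$. This is determined before the label is drawn. Other rounds contribute nothing to $X_3$.

In a sensitive round, the two vote totals differ by at most $2L$. The contribution of the round is thus at most $\varepsilon_0=8L^2/K$ in absolute value. Its conditional mean is, up to sign, a relative entropy, and is at most $\varepsilon_0(e^{\varepsilon_0}-1)\le2\varepsilon_0^2$ in absolute value [DRV10].

On $E$, Claim 8(3) shows that each near voter makes at most $2L/p_0+1$ rounds sensitive. So there are at most $n_0=\lfloor5L^2T^{2/3}\rfloor$ sensitive rounds. Apply the Azuma–Hoeffding inequality to the first $n_0$ sensitive rounds, without conditioning on $E$ and padding with zeros if there are fewer. Except with probability $2e^{-L}$, their total contribution has absolute value at most
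$$2n_0\varepsilon_0^2+\varepsilon_0\sqrt{2n_0L}=O(\varepsilon/\sqrt L),$$
because $n_0\varepsilon_0^2\le320\varepsilon^2/L^2$. On $E$, this total is $X_3$.

Altogether, by (1), $|\ln(P/Q)|\le\varepsilon/2$ except with probability $(L+3)e^{-L}\le\delta/3$. ∎

**Claim 10.** Against any adaptive adversary, fewer than $K/16$ voters retire, except with probability $\beta/4$.

*Proof.* Fix the offsets. The function $v\mapsto\rho(v,G_x)$ depends only on which faces $G_x$ meets.

Because of the dummies, the closure of each face is a pointed polyhedron. It is generated by vertices of the arrangement and by rays parallel to its lines. The hyperplane $G_x$ meets the face exactly when $\langle\cdot,\hat x\rangle$ vanishes on all these generators or takes both signs on them. There are $O(N^D)$ generators in all. By Fact 2, as $x$ varies there are only $O(N^{D^2})$ distinct functions $\rho(\cdot,G_x)$.

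For each such function, Claim 6 shows that $L$ or more voters are at distance less than $R$ with probability at most $1/L!\le e^{-L}$. So, except with probability $O(N^{D^2})e^{-L}$, every possible query $x$ satisfies
$$\sum_k\mathrm{ret}(v_k,x)\le p_0(L+Ke^{-L})\le2Lp_0.$$
Fix such voters, and let $Y$ be the total number of retirements. Conditioning round by round gives
$$\mathbb Ee^Y\le\exp\big((e-1)\cdot2Lp_0T\big)\le\exp(2LT^{1/3}).$$
Hence $\Pr[Y\ge K/16]\le e^{-L}$. The claim follows from (1). ∎

**Claim 11 (Accuracy Guarantee).** With probability at least $1-\beta$, $\mathrm{err}_{\mathcal D}(h_j)\le\alpha$ for all $j\le T$.

*Proof.* A finite sample labeled by a halfspace is strictly separable. So some $v$ has $y\langle v,\hat x\rangle>2$ on all examples. The closure of the face containing $v$ has a vertex, and this vertex has loss $0$. Thus $\ell^*=0$.

Call a voter *bad* if its loss exceeds $\alpha N/8$, and *good* otherwise. There are $O(N^D)$ vertices, so by Claim 5 a voter is bad with probability $O(\Lambda^De^{-\alpha\Lambda/8})$. This is at most $1/32$ when $C_0$ is large.

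By (1), the following events hold together with probability at least $1-\beta$.

- At most $K/16$ voters are bad, by a Chernoff bound.
- Every good voter has error at most $\alpha/4$ on $\mathcal D$, by Fact 1.
- At most $K/16$ voters retire, by Claim 10.
- Every $|\theta_j|$ is at most $K/4$. This fails with probability at most $Te^{-L}$.

Let $g(x)$ be the number of good voters that err on $x$. If $h_j(x)\ne c(x)$, then
$$0\ \ge\ c(x)\Big(\theta_j+\sum_{k\text{ active}}f_{v_k}(x)\Big)\ \ge\ -\frac K4+\frac{15K}{16}-2\Big(\frac K{16}+g(x)\Big).$$
So $g(x)\ge K/4$. Since $\mathbb E_{x\sim\mathcal D}\,g(x)\le K\alpha/4$, Markov's inequality gives $\mathrm{err}_{\mathcal D}(h_j)\le\alpha$. ∎

Claims 9 and 11, with the parameters of Appendix A.2, give the second main result.

**Theorem 2.** For all $d,T\ge1$, $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1)$, there is an $(\varepsilon,\delta,\alpha,\beta)$-private predictor for halfspaces over $\mathbb R^d$ against adaptive adversaries with
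$$N=O_d\left(T^{1/3}\cdot\frac1{\varepsilon^3}\Big(\frac1\alpha\ln\frac2\alpha\Big)^{d+1}\ln^{10}\frac{2T}{\alpha\beta\varepsilon\delta}\right).$$
It keeps $\tilde O_d(T^{1/3}/\varepsilon)$ bits about past queries, and its growth $\Pi(m)$ is bounded.

## A Appendix

### A.1 Proof of the Generic Reduction

*Proof of Claim 1.* A *$k$-grid* consists of the origin and $k$ points on each axis. The *table* of $\mathcal A$ on a grid lists the values $h^{S,\omega}_{\mathbf x}(x)$ for all $S,\mathbf x,x$ over that grid. Identify all $k$-grids by order maps. The law of a table is then a point of a finite-dimensional simplex that depends only on $k$.

A set $A$ of $dk$ positive integers defines a $k$-grid: put its $k$ smallest elements on the first axis, the next $k$ on the second, and so on. Let $P_A$ be the law of the table on this grid.

Partition each simplex into finitely many parts of diameter at most $1/t$, and color $A$ by the part containing $P_A$. The infinite Ramsey theorem gives infinite sets $M_1\supseteq M_2\supseteq\cdots$ with the following property. For every $k\le t$, the laws $P_A$ with $A\subseteq M_t$ and $|A|=dk$ are within $1/t$ of one another. For each $k$, these laws converge to a limit $P_k$ as $t\to\infty$.

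Keeping any $k'$ points on each axis of the grid of $A$ gives the grid of a subset of $A$. So the corresponding marginal of $P_k$ is $P_{k'}$. By Kolmogorov's extension theorem, there is a random table on the countable set $X_d$ whose restriction to every $k$-grid has law $P_k$. Let $\mathcal A'$ use this table as its seed.

Two finite sets related by an order map can be padded, at the far end of each axis, to grids in which they occupy the same positions. Hence $\mathcal A'$ is order invariant.

Each required privacy or accuracy condition is a non-strict linear inequality in the law of one finite table. It holds for every $P_A$, because order maps preserve neighboring samples and monotone labelings. It therefore holds in the limit.

Finally, fix $S$ and a finite set $U$. The event that more than $\Pi_{\mathcal A}(|U|)$ restrictions to $U$ occur has probability zero under every $P_A$, and hence in the limit. There are countably many pairs $(S,U)$. Discarding a null set of seeds gives $\Pi_{\mathcal A'}\le\Pi_{\mathcal A}$. ∎

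### A.2 Parameter Setting for Theorem 2

Set
$$L=\Big\lceil C\ln\frac{2T}{\alpha\beta\varepsilon\delta}\Big\rceil\qquad\text{and}\qquad N=\lceil C_1\Lambda^DKR\rceil.$$
Then $\ln N=O_d\big(\ln\frac{2T}{\alpha\varepsilon}+\ln L\big)$. So both conditions in (1) hold once $C$ is large enough in terms of $d$. Since $KR=O(L^{10}T^{1/3}/\varepsilon^3)$, this is the sample size stated in Theorem 2.

### A.3 Shrinkage with $d$ Stored Queries

The following is Yan's predictor [Yan26], including its use of the convexified loss of [KMST20]. We only make the constraints strict, which shows that the last stored query is never needed.

**Claim 12.** There is an $(\varepsilon,\delta,\alpha,\beta)$-private predictor for halfspaces against adaptive adversaries that stores at most $d$ queries and one bit, and has $N=\tilde O_{\alpha,\beta,\varepsilon,\delta}(d^{5.5}\log T)$. The dependence on $1/\delta$ is polylogarithmic.

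*Proof.* We use `BetweenThresholds` [BSU17] on $k$ votes, with thresholds $3/8$ and $5/8$. It perturbs the thresholds by one $\mathrm{Lap}(2/(\varepsilon'k))$ variable, and perturbs each vote fraction by fresh $\mathrm{Lap}(6/(\varepsilon'k))$ noise. It reports "below" or "above", and halts at the first value between the thresholds. It is $(\varepsilon',\delta')$-differentially private for adaptive queries when
$$k\ge\frac{48}{\varepsilon'}\Big(\log\frac{10}{\varepsilon'}+\log\frac1{\delta'}+1\Big).$$

Split $S$ into $k$ blocks. Let $\ell_i(v)$ be the fraction of block $i$ with $y\langle v,\hat x\rangle\le0$, and let $\ell(v)$ be the corresponding probability under $\mathcal D$. Let $\bar\ell_i(v)$ be the least $t$ such that $v$ lies in the convex hull of $\{\ell_i\le t\}$. The sublevel sets of $\bar\ell_i$ are convex, and Carathéodory's theorem gives $\ell_i\le(d+2)\bar\ell_i$.

*The predictor.* Let $W$ be the intersection of the hyperplanes $G_x$ over the stored queries, so initially $W=\mathbb R^{d+1}$. Block $i$ selects a minimizer $v_i$ of $\bar\ell_i$ on $W$. It votes positive on $x$ if $\langle v_i,\hat x\rangle>0$.

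The predictor answers $-1$ on "below" and $+1$ otherwise. At each of the first $d$ halts, it stores the query and restarts. At halt $d+1$, it sets a flag and answers $+1$ from then on.

*Privacy.* The transcript is a composition of at most $d+1$ runs. By advanced composition [DRV10], it suffices to take $\varepsilon'=\Theta\big(\varepsilon/\sqrt{d\ln(2/\delta)}\big)$ and $\delta'=\delta/(2d+2)$.

*Accuracy.* Let $\tau=\alpha/(8(d+2)^2)$. Take $k=\Theta\big(\frac1{\varepsilon'}\ln\frac{2dT}{\beta\varepsilon'\delta}\big)$ blocks, each of size $\Theta((d+\ln(k/\beta))/\tau^2)$. With probability at least $1-\beta$, every noise variable has magnitude at most $1/16$, and $|\ell_i-\ell|\le\tau$ everywhere for all $i$. Then also $|\bar\ell_i-\bar\ell_{i'}|\le2\tau$ everywhere.

We show by induction that after $s$ intersections, $\bar\ell_i(v_i)\le2s\tau$ for all $i$. For $s=0$ this is strict separability. At a halt on $x$, both votes occur, so a segment between two of the $v_i$ meets $W\cap G_x$. The meeting point has $\bar\ell_i\le2(s+1)\tau$ for every $i$, which proves the step. Moreover, $W\cap G_x$ has smaller dimension than $W$.

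Consequently, $\ell(v_i)\le2(d+2)s\tau+\tau\le\alpha/4$ for all $s\le d+1$. An intersection at halt $d+1$ would leave $W=\{0\}$, where $\ell=1$. So that halt never occurs.

Whenever $h_j(x)$ is wrong, at least a quarter of the blocks vote wrongly on $x$. Markov's inequality gives $\mathrm{err}_{\mathcal D}(h_j)\le\alpha$. Multiplying the number of blocks by their size gives the stated $N$. ∎
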